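\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{A Convergence Analysis of the Adaptive Setup of Split Coarse Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse space is often built by splitting a few slowly converging vectors over the subdomains, and adaptive multigrid repeats this step with the errors left by the current method. We prove that the two-level form of this setup, with Gaussian starting vectors and exact coarse solves, is nearly optimal for every symmetric positive definite matrix. For disjoint subdomains and any fixed $\eta>0$, $O(k\log^2(n\kappa))$ suitably relaxed test vectors bring the smallest nonzero eigenvalue of the deflated system, with high probability, within a factor $1+\eta$ of the best value attainable with $k$ vectors per subdomain. Here $n$ is the order of the matrix and $1/\kappa$ is the smallest eigenvalue of the damped one-level system. For overlapping additive Schwarz, with test vectors added in batches, the analogous result holds relative to the best constant in the partition of unity estimate. Repeating the splitting is necessary. We give sparse M-matrices on $N$ subdomains for which splitting Ritz vectors once loses a factor of order $N$, and $t$ rounds with fixed numbers of vectors and iterations lose a factor of order $N^{1/t}$. An idealized spectral filter attains this exponent. Finally, a composite variant needs only $O(k)$ vectors per subdomain in each coarse problem and tolerates spectrally equivalent coarse solves.
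\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and suppose that
$$Ax=b$$
is to be solved with a domain decomposition preconditioner. The unknowns are covered by $N$ subdomains, each with a restriction matrix $R_i$, a diagonal weight matrix $D_i$ and an SPD local matrix $M_i$. Throughout the paper,
\begin{equation}\label{de:M}
\sum_{i=1}^NR_i^TD_iR_i=I,\qquad M^{-1}=\sum_{i=1}^NR_i^TM_i^{-1}R_i,\qquad A\preceq M.
\end{equation}
The last condition only fixes the damping. The Richardson, Jacobi, block Jacobi and overlapping additive Schwarz methods are of this form. We put $\kappa=1/\lambda_{min}(M^{-1}A)$.

The small eigenvalues of $M^{-1}A$ are treated with a coarse space $\cZ$. Let the columns of $Z$ be a basis of $\cZ$, and let $E=Z^TAZ$ be the projection matrix. The deflation, coarse correction and adapted deflation preconditioners \cite{Nicolaides,Tang,Zhao} are
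$$P_D=I-AZE^{-1}Z^T,\quad P_C=M^{-1}+ZE^{-1}Z^T,\quad P_A=M^{-1}P_D+ZE^{-1}Z^T.$$
All three are governed by the approximation constant
\begin{equation}\label{de:K}
K(\cZ)=\max_{v\ne0}\frac{\dist(v,\cZ)^2}{\|v\|_A^2},\qquad \dist(v,\cZ)=\min_{z\in\cZ}\|v-z\|_M;
\end{equation}
see \cite{FVZ,KahlRittich}. In particular, if $\cZ\ne\mathbb{R}^n$, then $1/K(\cZ)$ is the smallest nonzero eigenvalue of $M^{-1}P_DA$ and the smallest eigenvalue of $P_AA$.

Zhao \cite{Zhao} bounded the spectra of the three preconditioned systems, for $M=I$, in terms of the angle between $\cZ$ and an invariant subspace of the same dimension. His experiments on a boundary value problem use a construction that these bounds do not explain. As in \cite{Have}, a few Ritz vectors $y_1,\dots,y_r$ are cut into pieces, and the coarse space is
\begin{equation}\label{de:split}
\cS(y_1,\dots,y_r)=\mathrm{span}\{R_i^TD_iR_iy_l:\ 1\le i\le N,\ 1\le l\le r\}.
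\end{equation}
The number of small eigenvalues may grow in proportion to $N$, and the hope is that the pieces of a few vectors can replace all of the corresponding eigenvectors. In lattice QCD this effect is called local coherence and is well established numerically \cite{Luscher,Frommer}.

Adaptive aggregation multigrid \cite{aSA} repeats the construction. It applies the current solver to $Ax=0$ and splits the error that remains. We study its two-level form.

\medskip
\noindent{\bf Adaptive setup.} Start from a coarse space $\cZ_0$, usually $\{0\}$. In round $s=1,\dots,t$:
\begin{enumerate}
\item Draw independent Gaussian vectors $x_1,\dots,x_r$ with mean zero and covariance $M^{-1}$. One may take $\sum_iR_i^TM_i^{-1/2}g_i$ with standard Gaussian $g_i$.
\item Compute the test vectors $y_l=P_D^T(I-P_AA)^mx_l$, where $P_D$ and $P_A$ are built from $\cZ_{s-1}$.
\item Set $\cZ_s=\cZ_{s-1}+\cS(y_1,\dots,y_r)$.
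\end{enumerate}
\medskip

A test vector costs $m$ two-level iterations and one coarse correction. No eigenvalue problem and no system with $A$ is solved.

The existing theory explains why such test vectors are reasonable. Slow convergence is related to a failure of the approximation property in \cite{aSA}, an adaptive reduction-based scheme is analysed in special situations in \cite{MMM}, and \cite{NelsonVassilevski} shows that the vectors on which a solver stalls are near-null vectors of $A$. See \cite{BAMG} for a survey. To our knowledge, the number of test vectors needed for a general SPD matrix has not been bounded beyond a dimension count. Guaranteed coarse spaces have been obtained by other means, namely from local eigenvalue or singular value problems \cite{GenEO,Gouarin,AlDaas,Krzysik}.

We compare the setup with the best space of a given size. Call a coarse space \emph{local} if it has the form $\sum_iR_i^T\cU_i$. For an integer $k\ge1$ let
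\begin{equation}\label{de:Kk}
K_k=\min_{\dim\cU_i\le k}\ \max_{v\ne0}\ \frac{\sum_i\dist_i(D_iR_iv,\cU_i)^2}{\|v\|_A^2},
\end{equation}
where $\dist_i$ is the distance in the $M_i$-norm. For disjoint subdomains, $K_k$ is exactly the minimum of $K(\cZ)$ over all local spaces with at most $k$ vectors per subdomain. With overlap it is an upper bound for that minimum, namely the best constant in the usual partition of unity estimate. The minimizing spaces $\cU_i$ appear only in the analysis.

Our main result, Theorem \ref{th:main}, shows that the adaptive setup comes arbitrarily close to $\max\{K_k,1\}$ with a number of test vectors that exceeds $k$ only by logarithmic factors. With overlap, the test vectors must be added in batches. The proof uses two known facts on Gaussian vectors: the analysis of the randomized range finder \cite{HMT}, and a lower bound for a random rank-one projector of the kind used in \cite{GowerRichtarik}. They control only an average error. We pass to the worst eigenvalue with a potential function, in the spirit of the multiplicative weights method \cite{AHK}. Here the two-level iteration itself supplies the weights.

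Section 2 studies a single enlargement of the coarse space. Section 3 proves the main result and a bound for a prescribed number of rounds. Section 4 treats a composite variant with inexact coarse solves. Section 5 gives lower bounds and an application to diffusion problems. Exact arithmetic is assumed, and all Gaussian vectors have mean zero.

\section{Coarse space spanned by split vectors}\label{se:split}
We first review the spectrum of the deflated system. We then estimate, in terms of angles, how it changes when the coarse space grows, and finally bound these angles for split random vectors.

\begin{lemma}\label{le:spectrum}
Let $p=n-\dim\cZ$. There are $M$-orthonormal vectors $q_1,\dots,q_p$, $M$-orthogonal to $\cZ$, with $P_DAq_j=\lambda_jMq_j$ and $0<\lambda_1\le\dots\le\lambda_p\le1$. If $v\in\cZ+\sum_jc_jq_j$, then
$$\dist(v,\cZ)^2=\sum_jc_j^2,\qquad \|P_D^Tv\|_A^2=\sum_j\lambda_jc_j^2,$$
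and $(I-P_AA)v\in\cZ+\sum_j(1-\lambda_j)c_jq_j$. The numbers $1/\lambda_j$ are the nonzero eigenvalues of the quadratic form $\dist(\cdot,\cZ)^2$ with respect to the $A$-inner product. In particular, $K(\cZ)=1/\lambda_1$ if $p\ge1$.
\end{lemma}
\begin{proof}
$P_D^T$ is the $A$-orthogonal projector with kernel $\cZ$. Hence $P_DA=P_DAP_D^T$ is symmetric, has kernel $\cZ$, and satisfies $0\preceq P_DA\preceq A\preceq M$. This gives the eigenvectors and the two identities. The next assertion follows from $I-P_AA=P_D^T-M^{-1}P_DA$ and $P_D^Tv-v\in\cZ$. The vectors
\begin{equation}\label{de:u}
u_j=\lambda_j^{-1/2}P_D^Tq_j
\end{equation}
are an $A$-orthonormal basis of the $A$-orthogonal complement of $\cZ$. The form $\dist(\cdot,\cZ)^2$ vanishes on $\cZ$, and its matrix in this basis is $\Lambda^{-1}$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$.
\end{proof}

We write $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$.

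\begin{theorem}\label{th:angle}
Let $\cZ\subset\cZ'$. Let $(\lambda_j,q_j)$ be the eigenpairs of Lemma \ref{le:spectrum} for $\cZ$, and let $\lambda'_j$ be the eigenvalues for $\cZ'$. Define the angle $\theta_j$ by $\sin\theta_j=\dist(q_j,\cZ')$. Then for every $\mu>0$,
\begin{eqnarray}
\sum_j\Big(\frac{\mu}{\lambda'_j}-1\Big)_+&\le&\sum_j\Big(\frac{\mu}{\lambda_j}-1\Big)_+\sin^2\theta_j,\label{bo:trace}\\
\sum_j\mu\log_+\frac{\mu}{\lambda'_j}&\le&\sum_j\mu\log_+\frac{\mu}{\lambda_j}-\sum_j(\mu-\lambda_j)_+\cos^2\theta_j.\label{bo:log}
\end{eqnarray}
\end{theorem}
\begin{proof}
Let $G$ be the Gram matrix, in the $M$-inner product, of the components of $q_1,\dots,q_p$ that are $M$-orthogonal to $\cZ'$. Then $0\preceq G\preceq I$ and $G_{jj}=\sin^2\theta_j$. The form $\dist(\cdot,\cZ')^2$ vanishes on $\cZ$ and has the matrix $\Lambda^{-1/2}G\Lambda^{-1/2}$ in the basis (\ref{de:u}). By Lemma \ref{le:spectrum}, the numbers $1/\lambda'_j$ are the nonzero eigenvalues of this matrix, and hence those of $G^{1/2}\Lambda^{-1}G^{1/2}$.

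Put $\xi_j=(\mu/\lambda_j-1)_+$ and $X=\mathrm{diag}(\xi_j)$. Since $\mu\Lambda^{-1}\preceq I+X$,
$$\mu\,G^{1/2}\Lambda^{-1}G^{1/2}\preceq I+G^{1/2}XG^{1/2}.$$
All eigenvalues of the right-hand side are at least one. By monotonicity of eigenvalues, the left-hand side of (\ref{bo:trace}) is at most $\tr(GX)$, which proves (\ref{bo:trace}). In the same way, and by Hadamard's determinant inequality,
$$\sum_j\log_+\frac{\mu}{\lambda'_j}\le\log\det(I+X^{1/2}GX^{1/2})\le\sum_j\log(1+\xi_j\sin^2\theta_j).$$
By concavity, the $j$th term is at most $\log(1+\xi_j)-\xi_j(1+\xi_j)^{-1}\cos^2\theta_j$. This gives (\ref{bo:log}), because $\mu\xi_j/(1+\xi_j)=(\mu-\lambda_j)_+$.
\end{proof}

Unlike the bounds in \cite{Zhao}, Theorem \ref{th:angle} involves a weighted sum over all angles, and it does not need the largest angle to be small. Random vectors control exactly such sums. The proof of the next lemma applies the argument of \cite[Theorem 10.5]{HMT} in each subdomain.

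\begin{lemma}\label{le:batch}
Let $y$ be a Gaussian vector and let $y_1,\dots,y_r$ be independent copies of it, where $r\ge k+2$. Put $\gamma=1+k/(r-k-1)$. Then
$$\Ex\dist\big(y,\cS(y_1,\dots,y_r)\big)^2\le\gamma K_k\,\Ex\|y\|_A^2.$$
\end{lemma}
\begin{proof}
If $v=\sum_iR_i^Tw_i$, then (\ref{de:M}) and the Cauchy--Schwarz inequality give
$\|v\|_M^2=\sum_iw_i^TR_iMv\le(\sum_i\|w_i\|_{M_i}^2)^{1/2}\|v\|_M$. Thus
\begin{equation}\label{bo:assemble}
\Big\|\sum_iR_i^Tw_i\Big\|_M^2\le\sum_i\|w_i\|_{M_i}^2.
\end{equation}
Consequently, for any subspaces $\mathcal{W}_i$ and any $v$,
\begin{equation}\label{bo:local}
\dist\Big(v,\sum_iR_i^T\mathcal{W}_i\Big)^2\le\sum_i\dist_i(D_iR_iv,\mathcal{W}_i)^2.
\end{equation}
Let the spaces $\cU_i$ attain the minimum in (\ref{de:Kk}), and put $e_i=\Ex\dist_i(D_iR_iy,\cU_i)^2$. Then
\begin{equation}\label{bo:e}
\sum_ie_i\le K_k\,\Ex\|y\|_A^2.
\end{equation}

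Fix $i$. In a suitable $M_i$-orthonormal basis, $D_iR_iy$ has coordinates $\sqrt{\sigma_j}\,g_j$, where $\sigma_1\ge\sigma_2\ge\dots\ge0$ and the $g_j$ are independent standard normal variables. If there are fewer than $k$ coordinates, we add some with $\sigma_j=0$. Ky Fan's maximum principle gives $\sum_{j>k}\sigma_j\le e_i$.

Let $g=(g_1,\dots,g_k)^T$ and $\zeta=(\sqrt{\sigma_j}\,g_j)_{j>k}$. Let the columns of $\Omega\in\mathbb{R}^{k\times r}$ and the vectors $\zeta_l$ be the same quantities for $y_1,\dots,y_r$. Put $c=\Omega^T(\Omega\Omega^T)^{-1}g$. The first $k$ coordinates of $D_iR_i(y-\sum_lc_ly_l)$ vanish, and the others form the vector $\zeta-\sum_lc_l\zeta_l$. Since $c,\zeta,\zeta_1,\dots,\zeta_r$ are independent, its mean square norm is
$$(1+\Ex\|c\|_2^2)\sum_{j>k}\sigma_j\le\gamma e_i.$$
Here we used the mean of the inverse Wishart matrix, $\Ex(\Omega\Omega^T)^{-1}=I/(r-k-1)$. The lemma follows from (\ref{bo:local}) and (\ref{bo:e}).
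\end{proof}

As an illustration, let $y$ be a standard Gaussian combination of any number of $M$-orthonormal eigenvectors of $M^{-1}A$ with eigenvalues at most $\lambda$, and let $r=2k+1$. Then the expected squared sine of the angle between these eigenvectors and the split space is at most $2K_k\lambda$ on average. This is local coherence in the mean. Section \ref{se:lower} shows that individual eigenvectors can still be missed.

For disjoint subdomains, a single vector already makes definite progress.

\begin{lemma}\label{le:single}
Let the subdomains be disjoint and let $\cZ$ be local. Let $y$ be a Gaussian vector, $y_1$ an independent copy, and $\cZ'=\cZ+\cS(y_1)$. For any $\gamma>1$ put $\alpha=4(\gamma-1)/((k+2)\gamma^2)$. Then
\begin{equation}\label{bo:gain}
\Ex\dist(y,\cZ')^2\le(1-\alpha)\,\Ex\dist(y,\cZ)^2+\alpha\gamma K_k\,\Ex\|y\|_A^2.
\end{equation}
\end{lemma}
\begin{proof}
Both squared distances are sums over the subdomains. Fix $i$, and let $Q_i$ be the $M_i$-orthogonal projector with kernel $R_i\cZ$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance of $Q_iR_iy$ in an $M_i$-orthonormal basis. Put $a=\sum_j\sigma_j$ and $a_k=\sum_{j\le k}\sigma_j$. The contribution of subdomain $i$ to $\Ex\dist(y,\cZ)^2$ is $a$. By (\ref{bo:e}), it suffices to show that this contribution decreases by at least $\alpha(a-\gamma e_i)$. We may assume $a>0$.

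The mean square distance from $Q_iR_iy$ to $Q_i\cU_i$ is at most $e_i$, so $a_k\ge a-e_i$. Let $\sqrt{\sigma_j}\,g_j$ be the coordinates of $Q_iR_iy_1$ and let $S=\sum_j\sigma_jg_j^2$. The decrease equals $\sum_j\sigma_j^2\,\Ex(g_j^2/S)$. By the Cauchy--Schwarz inequality,
$$\Ex(g_j^2/S)\ge\frac{1}{\Ex(g_j^2S)}=\frac{1}{a+2\sigma_j},\qquad
\sum_{j\le k}\frac{\sigma_j^2}{a+2\sigma_j}\ge\frac{a_k^2}{ka+2a_k}\ge\frac{a_k^2}{(k+2)a}.$$
With $c=2(\gamma-1)/\gamma$ we finally have
$$a_k^2/a\ge2ca_k-c^2a\ge c(2-c)a-2ce_i=(k+2)\alpha(a-\gamma e_i),$$
as required.
\end{proof}

\section{Coarse space built by the adaptive setup}\label{se:adaptive}
We treat two cases together.
\begin{itemize}
\item[(i)] \emph{Batches.} The subdomains and $\cZ_0$ are arbitrary, $r\ge k+2$, $\gamma=1+k/(r-k-1)$ and $\alpha=1$.
\item[(ii)] \emph{Single vectors.} The subdomains are disjoint, $\cZ_0$ is local, $r=1$, $\gamma>1$ is arbitrary and $\alpha=4(\gamma-1)/((k+2)\gamma^2)$.
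\end{itemize}
By Lemmas \ref{le:batch} and \ref{le:single}, inequality (\ref{bo:gain}) holds for $\cZ'=\cZ+\cS(y_1,\dots,y_r)$ in both cases.

Given a function $h\ge0$ on $(0,1]$, we say that a test vector for $\cZ$ has the \emph{filter} $h$ if it is distributed as
$$y=P_D^T\sum_j\sqrt{h(\lambda_j)}\,g_jq_j$$
with independent standard normal $g_j$. If $x$ is Gaussian with covariance $M^{-1}$, its coefficients $q_j^TMx$ are independent standard normal variables. By Lemma \ref{le:spectrum}, the test vectors of the adaptive setup therefore have the filter $(1-\lambda)^{2m}$.

For any filter, the means of $\dist(y,\cZ)^2$ and $\|y\|_A^2$ are $\sum_jh(\lambda_j)$ and $\sum_j\lambda_jh(\lambda_j)$. For a fixed $\cZ'\supset\cZ$, the mean of $\dist(y,\cZ')^2$ is $\sum_jh(\lambda_j)\sin^2\theta_j$. Thus (\ref{bo:gain}) says that one round, started from a given $\cZ$, satisfies
\begin{equation}\label{bo:round}
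\Ex\sum_jh(\lambda_j)\cos^2\theta_j\ge\alpha\sum_jh(\lambda_j)(1-\gamma K_k\lambda_j).
\end{equation}
We now construct a potential whose decrease is at least the sum on the left.

\begin{theorem}\label{th:main}
Consider the adaptive setup in case (i) or (ii). Let $\tau\ge\max\{\gamma K_k,1\}$, $0<\varepsilon<1/2$ and $L\ge1+\log(1+K(\cZ_0)/(2m))$. If
$$m\ge\frac{\tau}{2\varepsilon}\qquad\mbox{and}\qquad t\ge\frac{2Lm}{\alpha\varepsilon\tau}\log\frac1\varepsilon,$$
then
$$K(\cZ_t)\le\frac{\tau}{1-2\varepsilon}$$
with probability at least $1-2nL\,e^{-2m\varepsilon/\tau}$.
\end{theorem}
\begin{proof}
Let $h(\lambda)=(1-\lambda)^{2m}$. Then $h''\ge0$ and $h(1)=h'(1)=0$, and
\begin{equation}\label{eq:h}
h(\lambda)=\int_0^1(\mu-\lambda)_+h''(\mu)\,d\mu,\qquad\int_\lambda^1h(\mu)\,d\mu\le\frac{h(\lambda)}{2m}.
\end{equation}
Define
$$\phi(\lambda)=\int_0^1\mu\log_+\frac{\mu}{\lambda}\;h''(\mu)\,d\mu=\int_\lambda^1\Big(1+\log\frac{\mu}{\lambda}\Big)\big(-h'(\mu)\big)\,d\mu,$$
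where the second form follows by integration by parts. The measure $-h'(\mu)\,d\mu$ on $[\lambda,1]$ has mass $h(\lambda)$, and the integral of $\mu-\lambda$ against it is $\int_\lambda^1h$. By Jensen's inequality and (\ref{eq:h}),
$$h(\lambda)\le\phi(\lambda)\le\Big(1+\log\Big(1+\frac{1}{2m\lambda}\Big)\Big)h(\lambda).$$
The spaces $\cZ_s$ increase, so every eigenvalue $\lambda_j$ met during the setup is at least $1/K(\cZ_0)$. Hence
\begin{equation}\label{bo:phi}
h(\lambda_j)\le\phi(\lambda_j)\le Lh(\lambda_j).
\end{equation}

Let $\Psi_s$ be the sum of $\phi$ over the eigenvalues belonging to $\cZ_s$. Then $\Psi_0\le nL$. Condition on the first $s-1$ rounds, and let $\lambda_j$ and $\theta_j$ refer to the pair $\cZ_{s-1}\subset\cZ_s$. Integrating (\ref{bo:log}) against $h''(\mu)\,d\mu$ gives
$$\Psi_s\le\Psi_{s-1}-\sum_jh(\lambda_j)\cos^2\theta_j.$$
By (\ref{bo:round}), the conditional mean of $\Psi_s$ is at most $\Psi_{s-1}-\alpha\sum_jh(\lambda_j)(1-\tau\lambda_j)$.

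Put $\mu_1=(1-\varepsilon)/\tau$ and $\mu_2=(1-2\varepsilon)/\tau$. Since $h$ decreases, every $\lambda\in(0,1]$ satisfies
$$(\lambda-\mu_1)h(\lambda)\le\int_{\mu_1}^1h(\mu)\,d\mu\le\frac{h(\mu_1)}{2m}\le\frac{\varepsilon}{\tau}h(\mu_1).$$
Therefore
$$h(\lambda)(1-\tau\lambda)=\varepsilon h(\lambda)-\tau(\lambda-\mu_1)h(\lambda)\ge\varepsilon h(\lambda)-\varepsilon h(\mu_1).$$
Using (\ref{bo:phi}) and removing the conditioning, we obtain
$$\Ex\Psi_s\le\Big(1-\frac{\alpha\varepsilon}{L}\Big)\Ex\Psi_{s-1}+\alpha\varepsilon n\,h(\mu_1).$$
By induction and the assumption on $t$,
$$\Ex\Psi_t\le nL\big(e^{-\alpha\varepsilon t/L}+h(\mu_1)\big)\le nL\big(\varepsilon^{2m/\tau}+h(\mu_1)\big).$$

If $K(\cZ_t)>1/\mu_2$, then some eigenvalue is below $\mu_2$, and $\Psi_t\ge h(\mu_2)$ by (\ref{bo:phi}). By Markov's inequality, this event has probability at most $\Ex\Psi_t/h(\mu_2)$. Since $\tau\ge1$, Bernoulli's inequality gives $1-\mu_2\ge(2\varepsilon)^{1/\tau}$. Hence
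$$\frac{\varepsilon^{2m/\tau}}{h(\mu_2)}\le2^{-2m/\tau}\le e^{-2m\varepsilon/\tau},\qquad
\frac{h(\mu_1)}{h(\mu_2)}\le\Big(1-\frac{\varepsilon}{\tau}\Big)^{2m}\le e^{-2m\varepsilon/\tau},$$
and the theorem follows.
\end{proof}

For a failure probability $0<\delta<1$ we write from now on
$$\ell=\lceil\log(12n\kappa/\delta)\rceil.$$

\begin{corollary}\label{co:main}
Fix $\eta>0$, let $K\ge\max\{K_k,1\}$, and start from $\cZ_0=\{0\}$. There are $m=O(K\ell)$, $r=O(k)$ and $t=O(\ell^2)$ for which $K(\cZ_t)\le(1+\eta)K$ with probability at least $1-\delta$. For disjoint subdomains the same holds with $r=1$ and $t=O(k\ell^2)$. The implied constants depend only on $\eta$.
\end{corollary}
\begin{proof}
Choose $\varepsilon$ with $(1+\varepsilon)/(1-2\varepsilon)=1+\eta$. Take $r=k+1+\lceil k/\varepsilon\rceil$ in case (i) and $\gamma=1+\varepsilon$ in case (ii). Apply Theorem \ref{th:main} with $\tau=(1+\varepsilon)K$, $m=\lceil\tau\ell/(2\varepsilon)\rceil$ and $L=1+\log(2\kappa)$. Since $L\le\ell$, $t=O(\ell^2/\alpha)$ rounds suffice. Since $L\le2\kappa$, the failure probability is at most $4n\kappa e^{-\ell}\le\delta$.
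\end{proof}

Thus $O(k\ell^2)$ test vectors suffice, although as many as $kN$ eigenvalues may have to be removed. In case (ii) the rounds do not depend on $k$. The user chooses a target $K$, which determines $m$, and the corollary applies with the smallest $k$ for which the target can be met.

Case (i) also covers one step of prolongator smoothing, in which every piece is multiplied by $I-M^{-1}A$. Indeed,
$$\|y-(I-M^{-1}A)z\|_M=\|(I-M^{-1}A)(y-z)+M^{-1}Ay\|_M\le\|y-z\|_M+\|y\|_A,$$
so Lemma \ref{le:batch} and Theorem \ref{th:main} hold with $(1+\sqrt{\gamma K_k})^2$ in place of $\gamma K_k$.

Next we ask what can be reached in a prescribed number of rounds. The filter in the next theorem is idealized, since it requires the low eigenpairs of the current deflated system.

\begin{theorem}\label{th:rounds}
Consider case (i) with $\cZ_0=\{0\}$. Let $K\ge K_k$ be positive, $t\ge1$ and $\tau=\gamma K(kN)^{1/t}$. If the test vectors of every round have the filter $h(\lambda)=(1/\lambda-\tau)_+$, then
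$$\Ex K(\cZ_t)\le2\gamma K(kN)^{1/t}.$$
\end{theorem}
\begin{proof}
Let $\Phi_s$ be the sum of $h$ over the eigenvalues belonging to $\cZ_s$. By (\ref{bo:trace}) with $\mu=1/\tau$ and by (\ref{bo:round}), the conditional mean of $\Phi_s$ is at most $\gamma K\sum_j\lambda_jh(\lambda_j)$, where the $\lambda_j$ belong to $\cZ_{s-1}$.

Let $\cZ^*=\sum_iR_i^T\cU_i$, with the minimizers of (\ref{de:Kk}). By (\ref{bo:local}), every $v$ that is $M$-orthogonal to $\cZ^*$ satisfies $\|v\|_M^2\le\tau\|v\|_A^2$. Hence $M^{-1}A$ has at most $kN$ eigenvalues below $1/\tau$. Since $\lambda h(\lambda)\le1$, we get $\Ex\Phi_1\le\gamma K\,kN$. Since $\lambda h(\lambda)\le h(\lambda)/\tau$, we also have $\Ex\Phi_s\le(kN)^{-1/t}\,\Ex\Phi_{s-1}$. Therefore $\Ex\Phi_t\le\tau$, and the result follows from $K(\cZ_t)\le\tau+\Phi_t$.
\end{proof}

With $r=2k+1$ and $t\ge\log_2(kN)$ the bound is at most $8K$, whatever $n$ and $\kappa$ are.

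\section{Inexact solves with the projection matrix}\label{se:inexact}
In the adaptive setup the projection matrix grows from round to round and is inverted exactly. Both requirements can be dropped if the coarse spaces are kept separate and their corrections are applied in sequence. Composite solvers of this kind were introduced in \cite{DAmbra}, and spaces trained on the errors of earlier steps are used for parametrized problems in \cite{DalSanto}.

Put $F_0=I$. In round $s$, draw new independent Gaussian vectors $x_1,\dots,x_r$ with covariance $M^{-1}$. Let $Z_s$ be a basis of $\mathcal{Y}_s=\cS(F_{s-1}x_1,\dots,F_{s-1}x_r)$ and let $E_s=Z_s^TAZ_s$. Choose any symmetric $H_s$ with $E_s\preceq H_s\preceq\beta E_s$, where $\beta\ge1$, and set
$$B_s=\tfrac12\big(M^{-1}+Z_sH_s^{-1}Z_s^T\big),\qquad F_s=(I-B_sA)^mF_{s-1}.$$
Thus $B_s$ is a damped, inexact version of $P_C$, and $F_t$ is the error propagator of $mt$ stationary steps.

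\begin{theorem}\label{th:inexact}
Let $r\ge k+2$, $\gamma=1+k/(r-k-1)$ and $m\ge3\beta(1+\gamma K_k)$. Then
$$\Ex\|F_t\|_A^2\le n\kappa\,e^{-t}.$$
Moreover, whenever $\|F_t\|_A\le1/2$, we have $K(\mathcal{Y}_1+\dots+\mathcal{Y}_t)\le2mt$.
\end{theorem}
\begin{proof}
The eigenvalues of $B_sA$ lie in $(0,1]$. Given $v$, let $Z_sc$ be its nearest point in $\mathcal{Y}_s$ in the $M$-norm, and let $d=\dist(v,\mathcal{Y}_s)$. Then $\|Z_sc\|_A\le\|v\|_A+d$. The argument for (\ref{bo:assemble}), applied to the two terms of $B_s$, gives
$$v^TB_s^{-1}v\le2(d^2+c^TH_sc)\le6\beta(d^2+\|v\|_A^2).$$
Since $(1-\lambda)^{2m}\le1/(2em\lambda)$ on $(0,1]$,
$$\|(I-B_sA)^mv\|_A^2\le\frac{v^TB_s^{-1}v}{2em}\le\frac{3\beta}{em}(d^2+\|v\|_A^2).$$
Let $x$ be Gaussian with covariance $M^{-1}$ and independent of the construction. Condition on $F_{s-1}$, take $v=F_{s-1}x$ and apply Lemma \ref{le:batch}. This gives $\Ex\|F_sx\|_A^2\le e^{-1}\Ex\|F_{s-1}x\|_A^2$. The covariance of $A^{1/2}x$ lies between $I/\kappa$ and $I$. Hence $\Ex\|x\|_A^2\le n$ and $\Ex\|F_tx\|_A^2\ge\Ex\|F_t\|_A^2/\kappa$, which proves the first assertion.

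Now let $\cZ=\mathcal{Y}_1+\dots+\mathcal{Y}_t$, and let $v=v_0,v_1,\dots,v_{mt}=F_tv$ be the successive iterates. If $v_{j+1}=(I-B_sA)v_j$, then $v_j-v_{j+1}\in\cZ+\frac12M^{-1}Av_j$. Therefore
$$\dist(v_j-v_{j+1},\cZ)^2\le\tfrac12v_j^TAB_sAv_j\le\tfrac12\big(\|v_j\|_A^2-\|v_{j+1}\|_A^2\big).$$
The triangle and Cauchy--Schwarz inequalities give $\dist(v-F_tv,\cZ)\le\sqrt{mt/2}\,\|v\|_A$. If $\|F_t\|_A\le1/2$, then $\dist(F_tv,\cZ)\le\frac12\sqrt{K(\cZ)}\,\|v\|_A$. Thus $\sqrt{K(\cZ)}\le\sqrt{mt/2}+\frac12\sqrt{K(\cZ)}$, which is the second assertion.
\end{proof}

With $r=2k+1$, every coarse problem has at most $(2k+1)N$ unknowns, and $\ell$ of them give a solver that halves every error with probability at least $1-\delta$. Used as a first stage, the construction also removes one logarithm from Corollary \ref{co:main}.

\begin{corollary}\label{co:hybrid}
Fix $\eta>0$ and let $K\ge\max\{K_k,1\}$. With suitable parameters, the composite construction followed by the adaptive setup in case (i), both with exact coarse solves, uses $O(k\ell)$ test vectors and gives $K(\cZ)\le(1+\eta)K$ with probability at least $1-\delta$. The implied constant depends only on $\eta$.
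\end{corollary}
\begin{proof}
Choose $\varepsilon$, $r$ and $\tau$ as in Corollary \ref{co:main}. Run $\ell$ composite rounds with $\beta=1$ and $\lceil6\tau\rceil\le7\tau$ steps each, and let $\cZ_0$ be the sum of their spaces. By Theorem \ref{th:inexact} and Markov's inequality, $K(\cZ_0)\le14\tau\ell$ except with probability $4n\kappa e^{-\ell}$. For $m=\lceil\tau\ell/(2\varepsilon)\rceil\ge\tau\ell$ we may then take $L=4$ in Theorem \ref{th:main}. So $O(\ell)$ further rounds suffice, except with probability $8ne^{-\ell}$. The two probabilities add up to at most $\delta$.
\end{proof}

\section{Examples}
The first example shows that one splitting is not enough and that the exponent in Theorem \ref{th:rounds} is sharp. The second relates $K_k$ to spectral coarse spaces.

\subsection{Block diagonal matrix}\label{se:lower}
Take a complete rooted tree of height $t\ge1$ in which every inner node has $\nu\ge2$ children. Leaves have height zero. Each node $i$ carries two coordinate vectors $z_i^+,z_i^-$, and each node other than the root carries two more, $f_i^+,f_i^-$. For each sign, subdomain $(i,\pm)$ consists of $z_i^\pm$ and of the $f_j^\pm$ for all children $j$ of $i$. These subdomains are disjoint, $N\le4\nu^t$ and $n\le2N$.

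Let $w\ge8$, $z_i=(z_i^++z_i^-)/\sqrt2$ and $f_i=(f_i^++f_i^-)/\sqrt2$. Let $V$ have the orthonormal columns
$$v_{root}=z_{root},\qquad v_i=\sqrt{1-1/w}\,z_i+\sqrt{1/w}\,f_i\quad(i\ne root),$$
and put
\begin{equation}\label{de:example}
A=I-(1-1/w)VV^T,\qquad M=I.
\end{equation}
After a permutation, $A$ is an M-matrix with diagonal blocks of order at most four and no other entries. Its restriction to any subdomain lies between $I/2$ and $I$, so $M$ agrees with exact subdomain solves up to a factor two.

Let $Q$ be the orthogonal projector onto $\cZ^\perp$. The relation $AP_D^Tq_j=\lambda_jq_j$ gives $QA^{-1}q_j=q_j/\lambda_j$. Thus $(1/\lambda_j,q_j)$ are the nonzero eigenpairs of
\begin{equation}\label{eq:QAQ}
QA^{-1}Q=Q+(w-1)QVV^TQ.
\end{equation}
For the span of all $z_i^\pm$ we have $\|QV\|_2^2=1/w$, and therefore $K_1<2$.

Call a node $i$ \emph{hidden} if $\|Qz_i\|_2^2\ge7/8$. If the root is hidden, then the choice $v=z_{root}$ in (\ref{de:K}) gives $K(\cZ)\ge7w/8$. The mechanism of the example is that the many small tails $f_j$ of the children cover up the vector $z_i$ of their parent.

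\begin{lemma}\label{le:hidden}
Let $\cZ$ be local with at most $d$ vectors per subdomain, let $i$ be an inner node, and let $x$ be Gaussian with covariance $\Sigma\preceq I$. Let $J$ be a matrix indexed by the children of $i$, with $0\preceq J\preceq I$ and $\tr J>d$, and let $c>0$. Suppose that, for both signs,
$$f^T\Sigma f\ge c\,\zeta^TJ\zeta\qquad\mbox{whenever}\quad f=\sum_j\zeta_jf_j^\pm\in\cZ^\perp,$$
where the sum runs over the children of $i$. Then adding $\cS(x)$ to $\cZ$ lowers $\|Qz_i\|_2^2$ by at most $10/(c(\tr J-d))$ in expectation.
\end{lemma}
\begin{proof}
Since $\|Qz_i\|_2^2$ is the average of the two numbers $\|Qz_i^\pm\|_2^2$, we may fix a sign. Let $\xi$ be the piece of $Qx$ in subdomain $(i,\pm)$, let $C\preceq I$ be its covariance, and put $a=\tr C$. The vectors $f$ in the hypothesis form a subspace of codimension at most $d$ in the span of the $f_j^\pm$. Summing over an orthonormal basis of this subspace gives $a\ge c(\tr J-d)$.

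The decrease of $\|Qz_i^\pm\|_2^2$ is $(\xi^Tz_i^\pm)^2/\|\xi\|_2^2\le1$. The variance of $\|\xi\|_2^2$ is $2\,\tr C^2\le2a$, so $\|\xi\|_2^2<a/2$ has probability at most $8/a$ by Chebyshev's inequality. The complementary event contributes at most $(2/a)\Ex(\xi^Tz_i^\pm)^2\le2/a$.
\end{proof}

\begin{theorem}\label{th:once}
Let $A$ be given by (\ref{de:example}) with $t=1$ and $\nu\ge700rw$. Let $g_1,\dots,g_r$ be independent standard Gaussian vectors. With probability at least $1/2$, every coarse space $\cZ$ obtained by splitting vectors from $\mathrm{span}\{A^jg_l:\ j\ge0,\ 1\le l\le r\}$ satisfies $K(\cZ)\ge7w/8$.
\end{theorem}
\begin{proof}
The Krylov space is spanned by the $2r$ independent Gaussian vectors $VV^Tg_l$ and $(I-VV^T)g_l$. Add their pieces one vector at a time. Lemma \ref{le:hidden} applies at the root with $J=I$, $c=1/(2w)$ and $d=2r$. The expected total decrease is at most $40rw/(\nu-2r)\le1/16$. By Markov's inequality the root is hidden with probability at least $1/2$, and it is then hidden for every smaller coarse space.
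\end{proof}

Here $N=2(\nu+1)$. So splitting Ritz vectors once can lose a factor of order $N/r$ against the best space with one vector per subdomain, even when the Ritz pairs have zero residual.

\begin{theorem}\label{th:lower}
Let $A$ be given by (\ref{de:example}) and let $\cZ_0=\{0\}$. In each of $t$ rounds, add the pieces of $r$ independent test vectors. Suppose that their filter $h$, which may depend on the earlier rounds, is nonincreasing and satisfies $0<h(1/w)\le\rho\,h(2/w)$ for a constant $\rho$. If
$$\nu\ge2000\,\rho rw(t+1)^3,$$
then $K(\cZ_t)\ge7w/8$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Consider a round that starts from $\cZ$, and scale its filter so that $h(1/w)=1$. Since $\cZ$ is local, a test vector $y$ produces the same enlargement as $Qy$. The covariance of $Qy$ is $\Sigma=\sum_jh(\lambda_j)q_jq_j^T\preceq I$.

Let $\Pi$ be the spectral projector of $V^TQV$ for the interval $[1/2,1]$. By (\ref{eq:QAQ}), an eigenvalue of $QVV^TQ$ in this interval corresponds to $\lambda_j\le2/w$. Hence
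$$\Sigma\succeq\rho^{-1}QV\Pi V^TQ.$$
The only nonzero entry of $V^Tf_j^\pm$ is $(2w)^{-1/2}$, in position $j$. So at an inner node $i$ the inequality in Lemma \ref{le:hidden} holds with $c=1/(2\rho w)$, where $J$ is the principal submatrix of $\Pi$ on the children of $i$. It remains valid while the coarse space grows during the round.

If a child $j$ is hidden, then $\|Qv_j\|_2^2\ge(7/8)^2>3/4$, because $z_j$ and $f_j$ lie in different subdomains. Since $\Pi\succeq2V^TQV-I$, this gives $\Pi_{jj}\ge1/2$. Suppose that at least $\nu/(t+1)$ children are hidden at the start of the round. Then $\tr J\ge\nu/(2(t+1))$, while $d=rt\le\nu/(4(t+1))$. Each test vector of the round thus lowers $\|Qz_i\|_2^2$, in conditional expectation, by at most
$$\Delta=80\rho w(t+1)/\nu.$$

Let $p_s$ be the largest probability that a node of height $s$ is not hidden after round $s$. Clearly $p_0=0$. Fix a node $i$ of height $s\ge1$, and let $\mathcal{E}_j$ be the event that at least $\nu/(t+1)$ of its children are hidden after round $j$. These events decrease with $j$. By Markov's inequality for the number of children that are not hidden, $\mathcal{E}_{s-1}$ fails with probability at most $(1+1/t)p_{s-1}$.

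Let $Y$ be the total decrease of $\|Qz_i\|_2^2$ over those rounds $j\le s$ for which $\mathcal{E}_{j-1}$ holds. Then $\Ex Y\le sr\Delta$. If $\mathcal{E}_{s-1}$ holds and $Y\le1/8$, then $i$ is hidden after round $s$. Therefore
$$p_s\le(1+1/t)p_{s-1}+8sr\Delta.$$
It follows that $p_t\le4e\,rt(t+1)\Delta\le320e/2000<1/2$.
\end{proof}

The filter $(1-\lambda)^{2m}$ satisfies the hypothesis with $\rho=15$ whenever $m\le w$. For fixed $r$, $m$ and $t$, the adaptive setup can therefore lose a factor of order $N^{1/t}$. Next take $w=t^{2c}$ for a fixed integer $c\ge1$ and $\nu=30000w^2(t+1)^3$, so that $\log N$ is of order $t\log t$. As $t\to\infty$, the theorem shows that a number of rounds of order $\log N/\log\log N$ is necessary to keep $K(\cZ_t)$ bounded when $r,m\le(\log N)^c$.

The filter $(1/\lambda-\tau)_+$ satisfies the hypothesis with $\rho=3$ if $0\le\tau\le w/4$. If $\tau>w/4\ge8$, we use the matrix with parameter $w/4$ instead, on whose spectrum the filter vanishes. In both cases $K(\cZ_t)\ge w/4$ with probability at least $1/2$. Hence no choice of $\tau$ improves the exponent $1/t$ in Theorem \ref{th:rounds}. These lower bounds concern the smallest eigenvalue, and they do not bound the number of Krylov iterations from below.

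\subsection{Boundary value problem}
Let $A$ be a conforming finite element matrix for
$$-\nabla\cdot(a\nabla u)=f\ \mbox{ in }\Omega,\qquad u=0\ \mbox{ on }\partial\Omega,$$
with a positive coefficient $a$ of arbitrary contrast. Let $A_i=R_iAR_i^T$. Suppose that the subdomains can be colored with $k_0$ colors so that subdomains of equal color are $A$-orthogonal. Then $M_i=k_0A_i$ satisfies (\ref{de:M}). The local Neumann matrices $\tilde A_i\succeq0$ satisfy $\sum_iR_i^T\tilde A_iR_i\preceq k_1A$, where $k_1$ is the largest number of subdomains that share an element. The first assertion below is the basic estimate of the GenEO method \cite{GenEO}.

\begin{corollary}\label{co:geneo}
Let $\omega\ge1$, and suppose that each matrix $D_iA_iD_i-\omega\tilde A_i$ has at most $k$ positive eigenvalues. Then $K_k\le k_0k_1\omega$, and Corollaries \ref{co:main} and \ref{co:hybrid} hold with $K=k_0k_1\omega$.
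\end{corollary}
\begin{proof}
The positive semidefinite matrices $D_iA_iD_i$ and $\tilde A_i$ are simultaneously diagonalizable by congruence. By Sylvester's law of inertia, at most $k$ vectors $u$ of a diagonalizing basis satisfy $u^TD_iA_iD_iu>\omega u^T\tilde A_iu$. Let $\cU_i$ be spanned by the corresponding vectors $D_iu$. Expanding $R_iv$ in this basis gives $\dist_i(D_iR_iv,\cU_i)^2\le k_0\omega\,v^TR_i^T\tilde A_iR_iv$. It remains to sum over $i$.
\end{proof}

The adaptive setup in batches thus reaches the GenEO bound up to a factor $1+\eta$, with a coarse space that is larger by logarithmic factors and without access to the Neumann matrices. For a fixed threshold $\omega$, the coefficient enters only through $k$ and $\log\kappa$.

\section{Conclusion}
Repeatedly splitting the slow errors of a two-level method produces a nearly optimal coarse space for every SPD matrix. For disjoint subdomains the comparison is with the best local space, and for overlapping subdomains it is with the best partition of unity estimate. The price is a factor $O(\ell^2)$ in the number of vectors for the plain setup, or $O(\ell)$ with a composite first stage. A single splitting captures the low eigenvectors on average, but it can lose a factor proportional to the number of subdomains in the smallest eigenvalue.

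The bounds are worst-case bounds, and they are informative when the subdomains have more unknowns than there are test vectors. A gap remains between the $O(\ell^2)$ rounds of Corollary \ref{co:main} and the lower bound of order $\log N/\log\log N$. The analysis does not cover nonsymmetric first-level methods, such as the restricted additive Schwarz method used in \cite{Zhao}, or a setup driven by a full multilevel cycle.

\end{document}
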